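# Learning to Localize from Unknown Sound Mixtures with Inertial-Acoustic Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A listener learns where sounds come from without being given labels, and rarely hears one source at a time. We prove that a rotating microphone array can do the same. The sound scene may contain any number of uncorrelated sources, reverberation with any directional profile, and sensor noise, all unknown. For almost every array with two or more microphones, the recordings and orientations determine all directional magnitudes and inter-channel phases, up to one gain and one reflection. A single point source, however weak, is enough if no equally strong source lies exactly opposite it. The rotations may be arbitrarily small.

We also give an algorithm that processes $N$ recording intervals in time $N^{1+o(1)}$. Its error is $N^{-1/2+o(1)}$ in a fixed scene, and $N^{-1/4+o(1)}$ when every scene is heard for only two frames. Finally, we classify the exceptions among non-collinear free-field arrays: they are the equilateral triangle and the regular tetrahedron.

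## 1 Introduction

Turning the head changes the sound at the ears in a way that depends on where the sources are [1]. This dependence could let a listener acquire spatial hearing without a teacher [2]. It could also let earbuds and smart glasses calibrate themselves to each wearer, provided that everyday sound carries enough information.

Mirbagheri and Doosti [3] developed this idea into contrastive sound localization (C-SL), which trains a localizer from audio and inertial measurement unit (IMU) readings. They proved that consistency under rotation determines a bijective map from measurements to directions, up to sign. Their theorem concerns clean measurements of one source, and their training procedure also assumes one source.

Mixtures remain an obstacle in later work. Jayaram et al. [4] estimate head-related transfer functions from head-tracked recordings and list multiple sources as an unresolved limitation. Camera motion has been used for supervision in [5, 6]. In the simulations of Min et al. [6], a second source raises the error of the rotation-supervised baseline from $4.3^\circ$ to $22.5^\circ$. These works leave open whether mixtures determine the array response at all.

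Classical self-calibration handles several sources or diffuse noise, but it estimates finitely many gains or positions in a known propagation model [7, 8, 9]. Generic uniqueness theorems for blind deconvolution [10] and for orbit recovery over $SO(3)$ [11] are also finite-dimensional. In our problem, the array and the scene are both unknown functions. The closest precedent is the inverse rendering theory of Ramamoorthi and Hanrahan [12]. There, separating lighting from reflectance leaves one unknown scalar in each spherical harmonic degree, and reciprocity fixes these scalars. We use the same factorization, but need a different way to fix them.

**Contributions** To our knowledge, we give the first proof that self-motion calibrates a nonparametric array in an unknown mixture. A single plane wave produces a covariance matrix of rank one. We show that this constraint stably removes the infinitely many unknown scalars, even though no isolated plane wave is ever observed. No band limit or sparsity is assumed. Section 2 gives the model and the algorithm, Section 3 states the results, and the Appendix contains the proofs.

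## 2 Self-Supervised Learning with Rank-One Loss

### 2.1 Data Model

We work at one frequency. The sphere $\mathbb S^2$ carries the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. For a function $f$ on the sphere, $f_l$ denotes its spherical harmonic component of degree $l$.

Let $y_l(u)\in\mathbb R^{2l+1}$ list real orthonormal harmonics of degree $l$. Then $y_l(u)\cdot y_l(v)=(2l+1)P_l(u\cdot v)$, where $P_l$ is the Legendre polynomial. The Wigner matrices are defined by $y_l(Ru)=D^l(R)y_l(u)$.

**Arrays:** An *array* with $M\ge2$ microphones is a transfer function $H=(H^1,\dots,H^M):\mathbb S^2\to\mathbb C^M$ such that, for some $B$,

$$\|H_l\|\le B^{l+1}/l!\qquad(l\ge0).\tag{1}$$

This covers microphones mounted on any bounded scatterer. By reciprocity, $H^m$ is then a far-field pattern, hence the Fourier transform of a compactly supported distribution restricted to a sphere. Subtracting its Taylor polynomial of degree $l-1$ gives (1).

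Our target is the *signature*

$$K(u)=H(u)H(u)^*.$$

It records the magnitude response of every microphone and every inter-channel phase.

**Scenes:** A *scene* consists of a finite positive measure $\mu$ on $\mathbb S^2$ and a sensor noise covariance $\Psi\succeq0$. The measure gives the power arriving from each world-frame direction. Its atoms are point sources, and the remainder models extended sources and reverberation. Waves from different directions are uncorrelated, so the covariance at orientation $R\in SO(3)$ is

$$C(R)=\int K(R^{-1}v)\,d\mu(v)+\Psi.\tag{2}$$

**Spatial Constancy:** As in [3], the scene stays fixed within a recording interval. We observe $N$ independent, identically distributed intervals, each generated as follows.

1. A scene is drawn from an unknown distribution, the *environment*. The environment is *static* if it always gives the same scene.
2. Independently, two orientations $(R,R')$ are drawn from an unknown density on $SO(3)^2$. Its support may be arbitrarily small.
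3. Given these, two independent frames $Y,Y'\in\mathbb C^M$ are drawn with second moment matrices $C(R)$ and $C(R')$.

The learner sees $(R,R',Y,Y')$. We assume that $\mu(\mathbb S^2)+\operatorname{tr}\Psi$ has a finite second moment and that the frames have finite eighth moments.

Put $\mu_l=\int y_l\,d\mu$ and $w_l=\mathbb E|\mu_l|^2$. We call the environment *rich* if

$$\liminf_{l\to\infty}w_l^{1/l}>0.$$

One point source suffices for richness, whatever else is present. For any $v$, Cauchy–Schwarz and dominated convergence give

$$\frac{|\mu_l|}{\sqrt{2l+1}}\ge\Big|\int P_l(u\cdot v)\,d\mu(u)\Big|=\big|\mu\{v\}+(-1)^l\mu\{-v\}\big|+o(1).$$

By Fatou's lemma, the environment is rich if, with positive probability, $\mu\{v\}\ne\mu\{-v\}$ for some $v$.

**Almost Every Array:** Take an array $\mathring H$ and $\rho>0$, and let

$$H=\mathring H+\sum_{l,j}\sigma_l\,\xi_{l,j}\,y_{l,j},\qquad \sigma_l=\rho^{l+1}/l!.\tag{3}$$

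The entries of the vectors $\xi_{l,j}\in\mathbb C^M$ are independent and uniform on the unit disc. A property holds for *almost every array* if it holds with probability one for every choice of $\mathring H$ and $\rho$. This implies prevalence in the sense of Hunt, Sauer and Yorke [13]. The perturbation can be arbitrarily small, and it preserves (1).

### 2.2 Rank-One Loss

Write $K_l=\sum_jK_{l,j}y_{l,j}$, and regard $K_l$ as a real vector of dimension $M^2(2l+1)$. Equation (2) becomes

$$C(R)=\Psi+\sum_{l,i,j}\mu_{l,i}\,K_{l,j}\,D^l_{ij}(R).$$

The functions $D^l_{ij}$ are orthogonal on $SO(3)$. For $l\ge1$, the degree-$l$ coefficients of $C$ therefore form the matrix

$$X_l=K_l\mu_l^{\mathsf T}.\tag{4}$$

When the scene varies, we use

$$W(R,R')=\mathbb E[YY^*\otimes Y'Y'^*\mid R,R']=\mathbb E_{\mu,\Psi}[C(R)\otimes C(R')].$$

Summing its coefficients at $D^l_{ij}(R)D^l_{ij'}(R')$ over $i$ gives, for $l\geq 1$,

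$$Z_l=w_lK_lK_l^{\mathsf T}.\tag{5}$$

In both cases the data reveal the line through $K_l$, but neither its length nor its sign. To choose these, we penalize departures from rank one. For a Hermitian matrix function $A$, let

$$\mathcal L(A)=\sum_{m<m'}\big\|A^{mm}A^{m'm'}-|A^{mm'}|^2\big\|^2.$$

**Algorithm 1: Training from mixtures.** Use $a=2$ for a static environment and $a=4$ in general.

1. Let $L$ be the largest integer with $L^{aL}\le N$. Set $\varepsilon=L^{-L}$, $n=\lfloor L^{0.9}\rfloor$ and $\Gamma=\lceil\log L\rceil^L$.
2. Fit $C$ (if $a=2$) or $W$ (if $a=4$) by least squares, using Wigner functions of degree at most $2L$ in each orientation.
3. For $\sqrt L<l\le L$, let $V_l$ be a leading left unit singular vector of the fitted $X_l$ or $Z_l$.
4. Consider $A=Q+\sum_{\sqrt L<l\le L}t_lV_l$, where $t_l\in\mathbb R$ and $Q$ is Hermitian of degree at most $\sqrt L$. Minimize $\mathcal L(A)$ to within $\varepsilon^2$, subject to
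$$\|Q\|^2+\sum_l(l!\,t_l)^2\le\Gamma^2,\qquad\sum_{l=3n}^{4n}t_l^{-2}\le\Gamma^2.\tag{6}$$
5. Return $\widehat K=A/\int\operatorname{tr}A$.

The second constraint in (6) prevents collapse to a constant signature. The free term $Q$ covers low degrees that the scene may not excite or that the noise contaminates.

## 3 Results

### 3.1 Identifiability

Rescaling the array and inversely rescaling $\mu$ leaves (2) unchanged. So does reflecting both through the origin. Almost always, these are the only ambiguities in the signature.

**Theorem 1.** *For almost every array $H$ with $M\ge2$ microphones, the following holds in every rich environment. If any array $\widetilde H$, in any environment, produces the same distribution of $(R,R',Y,Y')$, then*

$$\widetilde K(u)=c\,K(su)\quad\text{for all }u\in\mathbb S^2,\tag{7}$$

*for some $c>0$ and $s\in\{1,-1\}$. If both environments are static, then $c\widetilde\mu$ and $\mu(s\,\cdot)$ differ by a multiple of the uniform measure.*

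The exceptional set of arrays does not depend on the environment. The last assertion shows that all point sources are localized along with the calibration, even if they outnumber the microphones. The sign can be fixed by coarse side information, as in [3].

### 3.2 Accuracy and Running Time

**Theorem 2.** *Fix $M\ge2$. For almost every array, every rich environment and every orientation density, Algorithm 1 uses $N^{1+o(1)}$ arithmetic operations. With probability tending to one,*

$$\min_{s=\pm1}\ \sup_{u\in\mathbb S^2}\left|\widehat K(u)-\frac{K(su)}{\int\operatorname{tr}K}\right|\le
\begin{cases}N^{-1/2+o(1)}&\text{in a static environment }(a=2),\\ N^{-1/4+o(1)}&\text{in general }(a=4).\end{cases}$$

In a static environment, the entire signature is thus learned with the same exponent as a single parameter from labeled noisy data. If $H$ never vanishes and $K/\operatorname{tr}K$ is bi-Lipschitz, matching a clean single-source bin to the nearest value of $\widehat K/\operatorname{tr}\widehat K$ gives its direction at the same rate, up to the global sign.

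### 3.3 Free-Field Arrays

For omnidirectional microphones in free space, the exceptions can be listed.

**Theorem 3.** *Let $H^m(u)=e^{\mathrm i\,a_m\cdot u}$, where $a_1,\dots,a_M\in\mathbb R^3$ are distinct and not collinear. Conclusion (7) holds in every rich environment if and only if the distances $|a_m-a_{m'}|$, $m\ne m'$, are not all equal.*

The cubic array used in [3] can therefore calibrate itself from any rich mixture. A regular tetrahedron can fail to learn its own size. In particular, "almost every" cannot be removed from Theorem 1.

### 3.4 Scope

Some condition on the environment is necessary, since an isotropic scene cannot distinguish an array from its rotations. Some restriction on correlations is also necessary. For a general wave field $\phi$, the output is $\int H(R^{-1}v)\phi(v)\,dv$, which is unchanged if $H_1$ is doubled and $\phi_1$ is halved. Model (2) does not cover coherent early reflections.

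Theorem 2 is asymptotic. Its $o(1)$ terms decay slowly and depend on the array, the environment and the motion. We make no claim about practical sample sizes or about optimality of the exponent $1/4$.

## 4 Conclusion

Self-supervised sound localization does not need single-source training data. For almost every array, rotations in a rich mixture determine the spatial cues up to the same reflection that remains for one clean source. Coherent reflections, and an optimizer suited to practical sample sizes, remain open.

## Appendix

Up to degree $L$, a candidate signature has $O(L)$ free parameters. We show that a wrong candidate of small loss would force many more than $L$ polynomial conditions on the random array. A union bound then excludes all wrong candidates at once. This comparison of covering numbers with small-ball probabilities follows the method of prevalent embedding theorems [14].

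Throughout, $L$ is large and

$$\varepsilon=L^{-L},\qquad n=\lfloor L^{0.9}\rfloor,\qquad k=\lfloor L^{0.2}\rfloor.$$

We write $x\lesssim y$ if $x\le L^{o(L)}y$, with a factor that is uniform in all running indices. Thus $e^{O(L)}\lesssim1$, $\Gamma\lesssim1$ and $1/L!\lesssim\varepsilon$. For $0\le l\le L$, we also have $1/\sigma_l\lesssim l!$ and $(l+5n)!\lesssim l!$.

### A. Preliminary Estimates

**Lemma 1.** *Every array satisfies $\|K_l\|_\infty\le B_1^{l+1}/l!$ for some $B_1$ and all $l$. Almost every array satisfies $\|K_l\|\ge b^{l+1}/l!$ for some $b>0$ and all $l$.*

*Proof.* Harmonics of degree $l$ satisfy $\|f\|_\infty\le\sqrt{2l+1}\|f\|$. Hence $\|H_l\|_\infty\le(2B)^{l+1}/l!$. Only products $H_pH_q^*$ with $p+q\ge l$ contribute to $K_l$, so

$$\|K_l\|\le4B^2\sum_{r\ge l}\frac{(4B)^r}{r!}\le4B^2e^{4B}\frac{(4B)^l}{l!}.$$

This proves the upper bound.

For the lower bound, condition on $H^2$. Its mean $\beta$ is almost surely nonzero. Since $\sum_jy_{l,j}^2=2l+1$, some $j$ satisfies $|\int y_{l,j}^2\overline{H^2}|\ge|\beta|$. The coefficient $\int K^{12}y_{l,j}$ is then affine in the first entry of $\xi_{l,j}$, with slope of modulus at least $\sigma_l|\beta|$. Therefore

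$$\Pr(\|K_l\|\le\tau\sigma_l|\beta|)\le\tau^2.$$

Taking $\tau=0$ shows that no $K_l$ vanishes. Taking $\tau=1/(l+1)$ and applying Borel–Cantelli finishes the proof. ∎

In particular, truncating $K$ at degree $L$ causes a uniform error $\lesssim\varepsilon$. Truncating $C$ or $W$ at degree $2L$ in each orientation causes an error $\lesssim\varepsilon^2$.

**Lemma 2.** *Fix the orientation density. Every real linear combination $f$ of the products $D^l_{ij}(R)D^{l'}_{i'j'}(R')$ with $l,l'\le2L$ satisfies $\|f\|_\infty\le e^{O(L)}(\mathbb Ef^2)^{1/2}$.*

*Proof.* We use the Brudnyi–Ganzburg inequality [15]. For a convex body $\Omega\subset\mathbb R^d$, a subset $U$ of positive measure and a real polynomial $g$, it states that

$$\sup_\Omega|g|\le(4d|\Omega|/|U|)^{\deg g}\sup_U|g|.$$

Write the six Euler angles as $2\arctan\tau_i$. Then $f=g(\tau)/\prod_i(1+\tau_i^2)^{2L}$, where $g$ has degree at most $4L$ in each variable. Fix a cube $\Omega\supset[-1,1]^6$ of probability at least $3/4$. Its subset $U$ on which $|f|\le2(\mathbb Ef^2)^{1/2}$ has probability at least $1/2$. By absolute continuity, $|U|$ is bounded below independently of $f$ and $L$.

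It follows that $\sup_\Omega|g|\le e^{O(L)}(\mathbb Ef^2)^{1/2}$. Expanding in Chebyshev polynomials gives a bound of the same form for the monomial coefficients of $g$. Finally, $|\tau|^j\le(1+\tau^2)^{2L}$ for $j\le4L$. ∎

### B. A Small-Ball Inequality

A *graded monomial order* is a total order on monomials that respects multiplication and compares total degree first. The next proof is an argument with Vandermonde determinants, as in the theory of transfinite diameter; compare [16].

**Lemma 3.** *Let $x=U\xi$, where $\xi\in\mathbb R^d$ and $U$ is a complex unitary matrix. Let $F_1,\dots,F_J\in\mathbb C[x]$ have degrees between 1 and 4. Suppose that, in some graded monomial order, they are monic and no two leading monomials share a variable. Then, for $0<\eta\le1$,*

$$\operatorname{vol}\{\xi\in[-1,1]^d:\ |F_j|\le\eta\text{ for all }j\}\le(4d)^d\eta^{J/8}.$$

*Proof.* There are $\nu=\nu_d(q)=\binom{q+d}{d}$ monomials of degree at most $q$. The exponents of any one variable in these monomials sum to $S=S_d(q)=\binom{q+d}{d+1}$. For $E\subset[-1,1]^d$, let $\mathcal V_q(E)$ be the supremum of the absolute determinant of these monomials evaluated at $\nu$ points of $E$.

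*Lower bound.* We claim that every Borel set $E$ of volume $v>0$ satisfies

$$\log\mathcal V_q(E)\ge2S\log(v/4^d).\tag{8}$$

We induct on $d$, starting from the trivial case $d=0$. Let $v(t)$ be the volume of the slice $E_t$ where $\xi_1=t$. Draw $t_0,\dots,t_q$ independently from the density $p=v(\cdot)/v$.

Replace the monomials by the basis $\prod_{j<i}(\xi_1-t_j)\,(\xi_2,\dots,\xi_d)^\beta$ with $|\beta|\le q-i$. This change is unitriangular. Placing $\nu_{d-1}(q-i)$ points in the slice $E_{t_i}$ makes the evaluation matrix block triangular, so

$$\log\mathcal V_q(E)\ge\sum_{i=0}^q\Big[\nu_{d-1}(q-i)\sum_{j<i}\log|t_i-t_j|+\log\mathcal V_{q-i}(E_{t_i})\Big].$$

Both $\sum_i i\,\nu_{d-1}(q-i)$ and $\sum_iS_{d-1}(q-i)$ equal $S$. Applying the induction hypothesis and taking expectations gives

$$S^{-1}\log\mathcal V_q(E)\ge\mathbb E\log|t_0-t_1|+2\,\mathbb E\log p(t_0)+2\log(v/4^{d-1}).$$

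By the arithmetic–geometric mean inequality,

$$\mathbb E\big(|t_0-t_1|\,p(t_0)p(t_1)\big)^{-1/2}\le\int_{-1}^1\!\int_{-1}^1\frac{p(t)}{|t-t'|^{1/2}}\,dt'\,dt\le4.$$

Jensen's inequality now gives $\mathbb E\log|t_0-t_1|+2\mathbb E\log p(t_0)\ge-2\log4$. This proves (8).

*Upper bound.* Let $E$ be the set in the lemma. Passing from monomials in $\xi$ to monomials in $x$ multiplies the determinant by a power of $\det U$, which has modulus one.

Let $\ell_j$ be the leading monomial of $F_j$. Write each monomial as $x^\alpha=x^\beta\prod_j\ell_j^{k_j(\alpha)}$ with every $k_j(\alpha)$ maximal, and replace it by $x^\beta\prod_jF_j^{k_j(\alpha)}$. This change is again unitriangular. On $E$, the new function has modulus at most $d^{|\alpha|/2}\eta^{\sum_jk_j(\alpha)}$. For each $j$, as $q\to\infty$,

$$\sum_\alpha k_j(\alpha)\ge\sum_{1\le r\le q/4}\nu_d(q-4r)=(1/4-o(1))S.$$

Hence $\mathcal V_q(E)\le\nu!\,d^{dS/2}\eta^{(1/4-o(1))JS}$. Since $\log\nu!=o(S)$, comparison with (8) gives $(v/4^d)^2\le d^{d/2}\eta^{J/4}$. ∎

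### C. Two Uniform Inequalities

Let $H$ be given by (3). Fix a pair of microphones and number them 1 and 2. In this section, $K$ denotes their $2\times2$ block:

$$K=\begin{pmatrix}h^1h^2&h^1h^4\\h^3h^2&h^3h^4\end{pmatrix},\qquad(h^1,h^2,h^3,h^4)=(H^1,\overline{H^1},H^2,\overline{H^2}).$$

**Coordinates.** Put $\zeta=u_1+\mathrm iu_2$ and $z=u_3$. For $0\le m\le l$, the monic harmonic of degree $l$ and order $m$ is

$$e_{l,m}=\zeta^m\big(z^{l-m}-\gamma_{l,m}z^{l-m-2}+\cdots\big),\qquad\gamma_{l,m}=\frac{(l-m)(l-m-1)}{2(2l-1)}.$$

Set $e_{l,-m}=\overline{e_{l,m}}$. The usual normalization of the associated Legendre functions gives

$$\|e_{l,m}\|^2=\frac{(l-m)!\,(l+m)!}{(2l+1)\,((2l-1)!!)^2}\in[16^{-l},1].$$

Consequently, the coefficient $[f]_{l,m}$ of $e_{l,m}$ in a function $f$ satisfies $|[f]_{l,m}|\le4^l\|f\|_\infty$.

Condition on all random coefficients except those of this pair with $l\le L$. The remaining real and imaginary parts form a vector $\xi\in[-1,1]^d$, where $d=4(L+1)^2$. Its density is at most one. For a unitary change of variables $x=U\xi$,

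$$h^i=(\text{fixed function})+\sqrt2\sum_{l\le L,\ |m|\le l}\sigma_l\,x^i_{l,m}\frac{e_{l,m}}{\|e_{l,m}\|}.\tag{9}$$

Lemma 3 thus bounds probabilities, with prefactor $(4d)^d=\exp O(L^2\log L)$.

**A monomial order.** For each $i$ in a subset of $\{1,2,3,4\}$, choose degrees $l_i(1)<l_i(2)<\cdots$ and an offset $o_i$. Call the variables $x^i_{l_i(t),\,r+o_i}$ *selected*, where $r$ ranges over an interval. Give each selected variable the weight

$$\phi_i(t)=\sum_{\tau<t}\tau\,\big(l_i(\tau+1)-l_i(\tau)\big).$$

Order monomials by higher total degree, then higher degree in the selected variables, then smaller total weight, then smaller sum of $r^2$, and finally lexicographically.

Fix $(t,r)$. Consider products of one selected variable from each chosen family, with indices $(t_i,r_i)$ satisfying

$$\sum_il_i(t_i)\ge\sum_il_i(t),\qquad\sum_i(r_i-r)=0.\tag{10}$$

The largest such product is the *diagonal* one, in which every $(t_i,r_i)$ equals $(t,r)$. Indeed, for $t'\ne t$,

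$$\phi_i(t')-\phi_i(t)>(t-\tfrac12)\big(l_i(t')-l_i(t)\big).$$

The total weight is therefore minimal exactly when all $t_i=t$. Strict convexity of $r^2$ then forces all $r_i=r$. Diagonal products for different $(t,r)$ share no variable.

**Chains.** A *chain* consists of four sequences of integers $l_i(1),\dots,l_i(k)$ in $[n,L]$, whose increments are positive multiples of 3. It is *balanced* if $l_1=l_3$ and $l_2=l_4$.

Given real $\lambda_0,\dots,\lambda_L$, put $\lambda_l=0$ for $l>L$ and $Tf=\sum_l\lambda_lf_l$. With $l_i=l_i(t)$ and $p=l_1+l_2$, define

$$\kappa_t=\begin{cases}\lambda_p(\lambda_{p-2}-\lambda_p)/(2p-1)&\text{for a balanced chain},\\ \lambda_{l_1+l_2}\lambda_{l_3+l_4}-\lambda_{l_1+l_4}\lambda_{l_2+l_3}&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Almost surely, the following holds for all large $L$. For every chain, every $\lambda$ with $|\lambda_l|\le L^L$, and every Hermitian $Q$ of degree at most $\sqrt L$ with $\|Q\|\le L^L$,*

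$$\min_t|\kappa_t|\prod_{i=1}^4\sigma_{l_i(t)}\le e^{8L}\big(\|\det(TK+Q)\|_\infty+\varepsilon\big).$$

*Proof.* First fix the chain, $\lambda$ and $Q$. Let $\delta$ be the left side, which we may assume positive, and let $F=\det(TK+Q)$. This is a polynomial of degree at most four in $x$. Each quartic monomial contains one variable $x^i_{\alpha_i}$ from each family, where $\alpha_i=(l_i,m_i)$. By (9), its coefficient is $4\prod_i(\sigma_{l_i}/\|e_{\alpha_i}\|)$ times

$$\Theta=T(e_{\alpha_1}e_{\alpha_2})\,T(e_{\alpha_3}e_{\alpha_4})-T(e_{\alpha_1}e_{\alpha_4})\,T(e_{\alpha_3}e_{\alpha_2}).$$

The function $\Theta$ has order $\sum m_i$ and degree at most $\sum l_i$.

Select the variables with the degrees of the chain, offsets $(0,0,1,1)$, and $1\le r\le n/2$. Let $\Lambda_t=\sum_il_i(t)-2$ for a balanced chain, and $\Lambda_t=\sum_il_i(t)$ otherwise. Consider the polynomials

$$F_{t,r}=[F]_{\Lambda_t,\,4r+2}.$$

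Every quartic monomial in selected variables that occurs in $F_{t,r}$ satisfies (10). In the balanced case, this uses that $\sum_i(l_i(t_i)-l_i(t))$ is a multiple of 3.

We claim that $[\Theta]_{\Lambda_t,4r+2}=\kappa_t$ for the diagonal monomial. If $\alpha,\beta$ have nonnegative orders and $\alpha+\beta=(p,m)$, comparing powers of $z$ gives

$$T(e_\alpha e_\beta)=\lambda_pe_\alpha e_\beta+(\lambda_{p-2}-\lambda_p)(\gamma_{\alpha+\beta}-\gamma_\alpha-\gamma_\beta)\,\zeta^mz^{p-m-2}+\cdots,$$

where the omitted terms have lower degree in $z$. For an unbalanced chain, the leading terms prove the claim. For a balanced chain, the terms $\lambda_p^2e_{\alpha_1}e_{\alpha_2}e_{\alpha_3}e_{\alpha_4}$ cancel, and so do the individual $\gamma_{\alpha_i}$. The next coefficient is

$$\lambda_p(\lambda_{p-2}-\lambda_p)\big(\gamma_{p,2r}+\gamma_{p,2r+2}-2\gamma_{p,2r+1}\big)=\kappa_t.$$

Thus the diagonal monomial leads $F_{t,r}$, with a coefficient of modulus at least $\delta$. Also $|F_{t,r}|\le4^{4L}\|F\|_\infty$. Divide by the leading coefficients and apply Lemma 3 with $\eta=e^{-L}$ and $J=k\lfloor n/2\rfloor$:

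$$\Pr\big(\|F\|_\infty\le e^{-7L}\delta\big)\le\exp(-L^{2.1}/20).$$

There are at most $L^{4k}$ chains. The parameters $(\lambda,Q)$ have dimension $O(L)$, so they admit an $L^{-3L}$-net of size $\exp O(L^2\log L)$. By a union bound and Borel–Cantelli, almost surely $\delta\le e^{7L}\|F\|_\infty$ for all chains and net points once $L$ is large. Moving to the nearest net point changes each of $\delta$ and $\|F\|_\infty$ by at most $\varepsilon$. ∎

**Lemma 5.** *Almost surely, the following holds for all large $L$. Let $E\subset\{0,\dots,L\}$ satisfy $\sum_{l\in E}(2l+1)\le L^{1.85}$. Every Hermitian $\Delta=\sum_{l\in E}\Delta_l$ with $\|\Delta\|\le L^L$ satisfies*

$$\|\Delta\|_\infty\le e^{9L}\big(\|\det(K+\Delta)\|_\infty+\varepsilon\big).$$

*Proof.* Fix $\Delta\ne0$. Since $\det K=0$,

$$F:=\det(K+\Delta)=\Delta^{22}h^1h^2+\Delta^{11}h^3h^4-\Delta^{21}h^1h^4-\Delta^{12}h^3h^2+\det\Delta.$$

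Among the first four terms, let $gh^ih^{i'}$ be one whose factor $g$ has the largest supremum norm. Call this norm $\delta$.

Every spherical polynomial $f$ of degree at most $2L$ satisfies

$$\|gf\|_\infty\ge4^{-3L}\delta\|f\|_\infty.$$

To see this, restrict to a great circle through maximum points of $|g|$ and $|f|$. Then use that Mahler's measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(p)\le\sup_{|\tau|=1}|p(\tau)|\le2^{\deg p}\mathsf M(p)$ for polynomials in one variable [17].

For $l\le L$, the linear functional $gf\mapsto[f]_{l,m}$ therefore has norm at most $4^{4L}/\delta$. By Hahn–Banach, it extends to all continuous functions with the same bound. Call the extension $\psi_{l,m}$.

Let $n'=\lfloor L^{0.95}\rfloor$. In families $i$ and $i'$, select the variables of degree $n'+t$ and order $r$, for $1\le t,r\le n'$. Quadratic monomials in these variables arise only from $gh^ih^{i'}$. Those that occur in $\psi_{2(n'+t),2r}(F)$ satisfy (10). The diagonal one has a coefficient of modulus at least $\sigma_{n'+t}^2\ge e^{-L}$, so it leads. Lemma 3, with $J=n'^2$ and $\eta=e^{-L}$, gives

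$$\Pr\big(\|F\|_\infty\le e^{-8L}\delta\big)\le\exp(-L^{2.9}/10).$$

There are at most $2^{L+1}$ sets $E$. For each, the functions $\Delta$ admit an $L^{-3L}$-net of size $\exp O(L^{2.85}\log L)$. Conclude as in Lemma 4. ∎

### D. Small Loss Determines the Signature

From here on, $K$ is again the full $M\times M$ signature.

**Theorem 4.** *Almost every array has the following property. For each large $L$, let $A=Q+\sum_{l\le L}\lambda_lK_l$, with $\lambda_l$ real and $Q$ Hermitian of degree at most $\sqrt L$. Suppose that*

$$\|Q\|+\max_l|\lambda_l|\lesssim1,\qquad\min_{3n\le l\le4n}|\lambda_l|\gtrsim1,\qquad\mathcal L(A)\lesssim\varepsilon^2.$$

*Then there are $c\in\mathbb R$ and $s=\pm1$, depending on $L$, such that $|c|\gtrsim1$ and $\|A-cK(s\,\cdot)\|_\infty\lesssim\varepsilon$.*

*Proof.* Fix an array for which Lemma 1 holds and Lemmas 4 and 5 hold for every pair of microphones. The principal $2\times2$ minors of $A$ have degree at most $2L$, so their supremum norms are $\lesssim\varepsilon$. By Lemma 4, every chain has an index $t$ with

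$$|\kappa_t|\lesssim\varepsilon\prod_il_i(t)!.\tag{11}$$

We repeatedly use that any $6k$ distinct integers include $k$ that are congruent modulo 6.

*Step 1: $\lambda$ is nearly 2-periodic on a long interval.* Take $p_1<\dots<p_k$ in $[3n,4n]$, congruent modulo 6. Then $l_1=l_3=\lfloor p_t/2\rfloor$ and $l_2=l_4=\lceil p_t/2\rceil$ define a balanced chain. Since $|\lambda_{p_t}|\gtrsim1$, inequality (11) shows that some $p=p_t$ satisfies

$$|\lambda_p-\lambda_{p-2}|\lesssim\varepsilon.$$

This estimate therefore fails for fewer than $6k$ values in $[3n,4n]$. Hence it holds throughout an interval $I\subset[3n,4n]$ with at least $L^{0.7}/7$ elements. On each parity class of $I$, the sequence $\lambda$ is constant up to an error $\lesssim\varepsilon$.

*Step 2: the gain and the sign.* Let $1\le j\le\sqrt L$, and take $p_1<\dots<p_k$ in $[3n,L-j]$, congruent modulo 6. Put $q_t=\min I+6t$, so that $q_t$ and $q_t+j$ lie in $I$. The sequences

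$$l_4=n+3t,\qquad l_2=l_4+j,\qquad l_1=p_t-l_4,\qquad l_3=q_t-l_4$$

form an unbalanced chain with $l_2,l_3,l_4\le4n$. By (11), some $t$ satisfies

$$|\lambda_{p_t+j}\lambda_{q_t}-\lambda_{p_t}\lambda_{q_t+j}|\lesssim\varepsilon\,p_t!.\tag{12}$$

Choose $j=1$ and $p_t=q_t+1$. Then (12) shows that the squares of the two constants from Step 1 differ by $\lesssim\varepsilon$. Both constants are $\gtrsim1$ in modulus. So there are $s=\pm1$ and $c$ with $|c|\gtrsim1$ such that $\theta_p:=s^p\lambda_p$ satisfies

$$|\theta_p-c|\lesssim\varepsilon\qquad(p\in I).\tag{13}$$

*Step 3: propagation to almost all degrees.* Insert (13) into (12). For each $1\le j\le\sqrt L$, we obtain

$$|\theta_{p+j}-\theta_p|\lesssim\varepsilon\,p!\tag{14}$$

for all $p\in[3n,L-j]$ with fewer than $6k$ exceptions.

Cut $[3n,L]$ between $p$ and $p+1$ at each exception for $j=1$. This gives at most $6k$ intervals. Call an interval *long* if it has at least $6k$ elements. The short ones contain at most $36k^2$ elements in total.

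For two successive long intervals, a shift by some $j\le6k+36k^2\le\sqrt L$ maps the last $6k$ elements of the first to the first $6k$ elements of the second. One of these pairs satisfies (14). Thus any $p<p'$ in long intervals are joined by $O(L)$ steps that satisfy (14), using only indices at most $p'+6k$. It follows that $|\theta_{p'}-\theta_p|\lesssim\varepsilon\,p'!$.

Since $|I|>36k^2$, the interval $I$ meets a long interval. By (13) and $(4n)!\lesssim1$, every $p$ in a long interval satisfies $|\theta_p-c|\lesssim\varepsilon\,p!$. Lemma 1 then gives

$$\|(\theta_p-c)K_p\|_\infty\lesssim\varepsilon.\tag{15}$$

*Step 4: the remaining degrees.* Let $E$ consist of the degrees below $3n$ and those in short intervals. Then

$$\sum_{l\in E}(2l+1)\le9n^2+36k^2(2L+1)\le L^{1.85}.$$

Let $\Delta$ be the part of $c^{-1}A(s\,\cdot)-K$ with degrees in $E$. We have $\|\Delta\|_\infty\lesssim1$. By (15) and the truncation bound,

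$$\|c^{-1}A(s\,\cdot)-K-\Delta\|_\infty\lesssim\varepsilon.$$

All principal $2\times2$ minors of $K+\Delta$ are therefore $\lesssim\varepsilon$ in supremum norm. Lemma 5, applied to every pair, gives $\|\Delta\|_\infty\lesssim\varepsilon$. ∎

### E. Identifiability and Learning

*Proof of Theorem 1.* The functions $W$ and $\widetilde W$ agree almost surely under the orientation density. Apply Lemma 2 to their difference truncated at degree $2L$, and let $L\to\infty$. This shows that $W=\widetilde W$ everywhere. By (5),

$$w_lK_lK_l^{\mathsf T}=\widetilde w_l\widetilde K_l\widetilde K_l^{\mathsf T}\qquad(l\ge1).$$

The left side is nonzero for all $l\ge l_0$, for some $l_0$. Hence

$$\widetilde K_l=\lambda_lK_l,\qquad\lambda_l^2=w_l/\widetilde w_l>0\qquad(l\ge l_0).\tag{16}$$

Lemma 1 gives $|\lambda_l|\le e^{O(l)}$. Richness and the bound $\widetilde w_l\le(2l+1)\,\mathbb E[\widetilde\mu(\mathbb S^2)^2]$ give $|\lambda_l|\ge e^{-O(l)}$.

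Let $A$ be the truncation of $\widetilde K$ at degree $L$, with the degrees below $l_0$ placed in $Q$. Since $\widetilde K$ has rank at most one, $\mathcal L(A)\lesssim\varepsilon^2$. Theorem 4 shows that $\widetilde K$ is a uniform limit of functions $cK(s\,\cdot)$. These functions form two lines, which is a closed set, so (7) holds. We have $c>0$ because $\widetilde K$ is nonzero and positive semidefinite.

If both environments are static, Lemma 2 likewise gives $C=\widetilde C$. No $K_l$ vanishes, so (4) yields $c\widetilde\mu_l=s^l\mu_l$ for all $l\ge1$. ∎

*Proof of Theorem 2.* The choice of $L$ gives $N^{-1/2}\le\varepsilon^{a/2}$, $\varepsilon=N^{-1/a+o(1)}$ and $L^{o(L)}=N^{o(1)}$.

*Regression.* There are $O(L^6)$ features, each bounded by one. By Lemma 2 and orthogonality on $SO(3)$, their population Gram matrix has least eigenvalue at least $e^{-O(L)}$. The responses $YY^*$ and $YY^*\otimes Y'Y'^*$ have finite variance.

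By Chebyshev's inequality, with probability tending to one, the empirical Gram matrix and the empirical correlations between features and centered responses are within $e^LN^{-1/2}$ of their means. Here responses are centered at their conditional means given the orientations. We work on this event. The truncation bias is $\lesssim\varepsilon^2$, so the fitted coefficients have error $\lesssim\varepsilon^{a/2}$.

*Directions.* Suppose a matrix is within $\eta$ of $vv'^{\mathsf T}$ in operator norm, and let $V$ be its leading left singular vector. Its second singular value is at most $\eta$, so $\operatorname{dist}(v,\mathbb RV)\,|v'|\le2\eta$.

Let $\delta_l=\operatorname{dist}(K_l,\mathbb RV_l)$ for $\sqrt L<l\le L$. In this range, richness gives $w_l\gtrsim1$. For $a=2$, equation (4) gives $\delta_l\lesssim\varepsilon$. For $a=4$, equation (5) gives $\delta_l^2\le\delta_l\|K_l\|\lesssim\varepsilon^2$. Thus $\delta_l\lesssim\varepsilon$ in both cases.

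*The minimum is small.* Take $Q=\sum_{l\le\sqrt L}K_l$ and $t_l=\langle K_l,V_l\rangle$. By Lemma 1, $l!\,|t_l|\le e^{O(L)}$ for all $l$, and $|t_l|\ge\|K_l\|-\delta_l\ge e^{-L}$ on $[3n,4n]$. So (6) holds for large $L$. This candidate is within $\lesssim\varepsilon$ of $K$. Hence the function $A$ found by the algorithm has $\mathcal L(A)\lesssim\varepsilon^2$.

*The minimizer is accurate.* Choose signs so that $\langle K_l,V_l\rangle\ge0$. Then

$$\big\|V_l-K_l/\|K_l\|\big\|\le\sqrt2\,\delta_l/\|K_l\|\lesssim\varepsilon\,l!.$$

For the coefficients found by the algorithm, put $\lambda_l=t_l/\|K_l\|$, with $\lambda_l=0$ for $l\le\sqrt L$. By (6) and Lemma 1, the function $Q+\sum_l\lambda_lK_l$ is within $\lesssim\varepsilon$ of $A$ and satisfies the hypotheses of Theorem 4. Therefore $\|A-cK(s\,\cdot)\|_\infty\lesssim\varepsilon$ with $|c|\gtrsim1$. All these estimates are uniform over the event above. Dividing by $\int\operatorname{tr}A$ gives the stated error.

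*Running time.* Steps 2 and 3 take $NL^{O(1)}$ operations. For step 4, introduce variables $t'_l$ satisfying $\sum_{l=3n}^{4n}(t_lt'_l-1)^2=0$. The constraints and a level condition $\mathcal L(A)\le\tau$ then form four polynomial conditions of degree at most four in $O(L)$ variables.

We use Renegar's algorithms [18]. For a bounded number of conditions of bounded degree in $v$ variables, they decide feasibility and approximate a solution in $2^{O(v)}$ operations, times a polynomial in the bit lengths of the coefficients, the solution radius and the accuracy. Here $O(L\log L)$ bits make all rounding errors negligible in the estimates above. Bisection on $\tau$ therefore costs $e^{O(L)}=N^{o(1)}$ operations. ∎

### F. Free-Field Arrays

*Proof of Theorem 3.* For a pair $m\ne m'$, put $d=|a_m-a_{m'}|$ and $z=(a_m-a_{m'})\cdot u/d$. With $j_l$ the spherical Bessel function,

$$K^{mm'}=e^{\mathrm idz}=\sum_l\mathrm i^l(2l+1)j_l(d)P_l(z),\qquad j_l(d)=\frac{d^l}{(2l+1)!!}\Big(1-\frac{d^2}{4l}+O(l^{-2})\Big).\tag{17}$$

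*Unequal distances.* By (17), $K_l\ne0$ for large $l$, so any array producing the same data satisfies (16). Since $K^{mm}=1$, the diagonal entries of $\widetilde K$ are polynomials.

For a given pair, write $\widetilde K^{mm'}=\varphi(z)+G$, where $\varphi$ is the average over rotations about the axis of the pair. By (16), $G$ is a polynomial and $\varphi$ is not. Lemma 1 and the bound $|P_l(z)|\le(2|z|+1)^l$ show that $\varphi$ is entire of exponential type.

The function $|\varphi+G|^2=\widetilde K^{mm}\widetilde K^{m'm'}$ is a polynomial. Averaging about the axis shows that $\varphi(z)\overline{\varphi(\bar z)}$ is a polynomial too. By Hadamard factorization,

$$\varphi(z)=p_{mm'}(z)e^{\mathrm ibz},$$

where $p_{mm'}\ne0$ is a polynomial and $b\ne0$ is real.

It follows that $\varphi\bar G+\bar\varphi G$ is a polynomial. On a meridian $z=\cos\vartheta$, this gives a quadratic equation for $e^{\mathrm ib\cos\vartheta}$. Its coefficients are trigonometric polynomials, and its leading coefficient is $p_{mm'}\bar G$. Along a suitable vertical half-line in the complex $\vartheta$-plane, $e^{\mathrm ib\cos\vartheta}$ grows doubly exponentially. The leading coefficient must therefore vanish, so $G=0$.

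Next we show that each $p_{mm'}$ is constant. Number the pair 1, 2, and choose a microphone 3 off their line. Rank one gives

$$|p_{12}|^2(\widetilde K^{33})^2=|p_{13}|^2|p_{23}|^2.$$

This polynomial identity extends from $\mathbb S^2$ to the complex quadric $u\cdot u=1$. Suppose $p_{12}(z_0)=0$, and take the axis of the pair as the third coordinate axis. The left side vanishes on the curve

$$u_3=z_0,\qquad u_1+\mathrm iu_2=\tau,\qquad u_1-\mathrm iu_2=(1-z_0^2)/\tau.$$

As $\tau\to\infty$, every real linear form not proportional to $u_3$ tends to infinity. The right side is therefore nonzero for large $\tau$, a contradiction.

Thus $\widetilde K^{mm'}=c_{mm'}e^{\mathrm ibz}$. By (16) and (17),

$$\lambda_l=c_{mm'}\,(b/d)^l\Big(1+\frac{d^2-b^2}{4l}+O(l^{-2})\Big).$$

The left side is the same for all pairs. Hence so are $s=b/d$, $c=c_{mm'}$ and $(1-s^2)d^2$. Two different distances force $s=\pm1$. Finally, $\widetilde K^{11}\widetilde K^{32}=\widetilde K^{12}\widetilde K^{31}$ gives $\widetilde K^{11}=c$, and similarly for the other diagonal entries. This proves (7).

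*Equal distances.* Let $d$ be the common distance. Choose $\beta>1$ with $j_l(\beta d)\ne0$ for all $l$, which excludes only countably many values. Put $\widetilde H^m(u)=e^{\mathrm i\beta a_m\cdot u}$.

Let $\mu$ be a unit point source at $v$, and let $\widetilde\mu$ have density

$$c_0+\sum_{l\ge1}\frac{j_l(d)}{j_l(\beta d)}(2l+1)P_l(u\cdot v).$$

The series converges uniformly by (17), so this density is positive for large $c_0$. For every $l\ge1$, we have $\widetilde K_l\widetilde\mu_l^{\mathsf T}=K_l\mu_l^{\mathsf T}$. The two integrals in (2) therefore differ by a constant Hermitian matrix. Choose $\Psi,\widetilde\Psi\succeq0$ to cancel it. With circular Gaussian frames, the two static environments then produce identical data distributions, although (7) fails. ∎
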